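# On a short proof of the running-time bounds for sparse quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anikin, Gasnikov and Gornov bounded the time needed to minimize a sparse convex quadratic by analysing two methods: gradient descent in the l1-norm, and the Frank–Wolfe method with rescaling and restarts. We obtain both bounds and their generalizations from a single coordinate method. Its analysis consists of two inequalities and a geometric sum.

**Keywords:** huge-scale optimization, sparsity, l1-norm, coordinate descent.

## 1. Introduction

The paper [1] studies the function $f(x)=\frac12\langle Ax,x\rangle-\langle b,x\rangle$, where $A$ is symmetric positive semidefinite with at most $s$ nonzero entries per row and column. Its main result is that a point with $f(x)-f(x^*)\le\varepsilon$, where $x^*$ is a minimizer, is reached in

$$\mathrm O\left(n+s\log_2 n\,\frac{\max_{i,j}|A_{ij}|\,R_1^2}{\varepsilon}\right)\tag{1}$$

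arithmetic operations, without prior knowledge of $R_1$. There are two cases.

1) On $\mathbb R^n$, from a point $x^0$ with one nonzero component, $R_1=\sup\{\|x-x^*\|_1: f(x)\le f(x^0)\}$. This case extends to affine-separable functions [1, §2].

2) On $\mathbb R^n_+$, when $b$ has at most $s$ nonzero entries, $R_1=\|x^*\|_1$. This case extends to nonnegative least squares [1, §3].

The first case rests on the convergence theorem for gradient descent in the l1-norm [2]. The second needs the Frank–Wolfe convergence theorem [3] and restarts over the unknown radius. It also needs a change of variables, because each Frank–Wolfe step multiplies the whole iterate by a scalar. The shortest other route to the radius $\|x^*\|_1$ that we know is the rescaled greedy method of Gao and Petrova [4] (see [5, 6] for recent work on rescaling for quadratics). It avoids restarts, but it uses a line search and a nonlinear recurrence for the error, and it still rescales the whole iterate. Can the radius $\|x^*\|_1$ be reached by changing one coordinate at a time?

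In Section 2 we show that it can. The proof quotes no convergence theorem and uses no recurrence, rescaling or restart. Its ingredients have earlier sources. Forward and backward steps of fixed length under a decreasing l1-penalty are those of Zhao and Yu [7]. Threshold tests, with steps counted over geometrically shrinking stages, are used by Konnov [8, Theorem 4.1] on bounded polytopes. Dyadic step lengths that preserve nonnegativity are due to Garber and Meshi [9] (see also [10]), and heaps are used as in [1, 11]. What we add is a choice of thresholds for which the end of one stage gives exactly the bound needed to start the next.

In Section 3 we deduce both cases and both extensions. The level-set radius in the first case improves to $\|x^*-x^0\|_1$, and the second case no longer needs $b$ to be sparse. Section 4 applies the same method to the strongly convex quadratic problem of [1, §4].

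We prove the running-time bounds with a different method from those of [1], and our absolute constant is larger than the constants in the iteration counts quoted there. Throughout, (1) bounds the time by which the current point is an $\varepsilon$-solution. The Appendix shows that this reading is necessary: the stopping test of [1, §3] can accept a wrong answer, and no deterministic method can always halt correctly within that time.

## 2. A coordinate method with two thresholds

Consider the problem

$$f(x)\to\min_{x\in\mathbb R^n_+},$$

where $n\ge2$, the function $f$ is convex and differentiable, and the minimum is attained at $x^*$. Put $R=\|x^*\|_1$, and write $r=-\nabla f(x)$ at the current point $x$. We assume that, for a known $L>0$ and all $x,t,i$,

$$f(x+te_i)\le f(x)-t\,r_i+\tfrac12Lt^2,\tag{2}$$

where $e_i$ is the $i$-th coordinate vector. We also assume *sparsity $s$*: changing one coordinate of $x$ changes at most $s$ components of $r$, and these can be found and updated in $\mathrm O(s)$ operations.

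**The method.** Start at $x=0$. If $r\le0$, this point is optimal by convexity and we stay there. Otherwise put $\lambda=\frac13\max_i r_i$. With $h=\lambda/L$, each iteration performs the first applicable action:

$$\begin{cases}
x_i:=x_i+h, & \text{for some } i \text{ with } r_i>3\lambda,\\
x_i:=x_i-h, & \text{for some } i \text{ with } r_i<\lambda \text{ and } x_i>0,\\
\lambda:=\lambda/2, & \text{if there is no such } i.
\end{cases}\tag{3}$$

We call the first two actions *steps* and the third a *halving*. Every $x_i$ is always a nonnegative integer multiple of the current $h$, so the iterates are feasible. The first iteration is a halving and the second is a step.

**Cost of an iteration.** Keep all the $r_i$ in a max-heap, and those with $x_i>0$ also in a min-heap. Building the heaps takes $\mathrm O(n)$ operations, and their top elements determine the action. A step costs $\mathrm O(s\log_2 n)$ operations and a halving costs $\mathrm O(1)$.

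**Number of iterations.** Consider the nonnegative quantity

$$\Phi_\lambda(x)=f(x)-f(x^*)+2\lambda\|x\|_1 .$$

*At a step*, $x_i$ changes by $t=\pm h$, the norm $\|x\|_1$ changes by the same $t$, and (3) ensures $t(2\lambda-r_i)\le-\lambda h$. Hence (2) gives

$$\Phi_\lambda(x+te_i)-\Phi_\lambda(x)\le t(2\lambda-r_i)+\tfrac12Lh^2\le-\frac{\lambda^2}{2L}.\tag{4}$$

*At a halving*, $r_i\le3\lambda$ for all $i$, and $r_i\ge\lambda$ whenever $x_i>0$. Hence convexity gives

$$f(x)-f(x^*)\le\langle r,x^*\rangle-\langle r,x\rangle\le3\lambda R-\lambda\|x\|_1,
\qquad\text{that is,}\qquad \Phi_{\lambda/2}(x)\le3\lambda R.\tag{5}$$

A *stage* consists of a halving and the steps before the next halving. Its parameter $\lambda$ is the value produced by the halving that opens it. By (5), the steps of the stage start from $\Phi_\lambda\le6\lambda R$. By (4), this bound persists through the stage, and the number of steps is at most

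$$\frac{6\lambda R}{\lambda^2/(2L)}=\frac{12LR}{\lambda}.$$

The first stage contains a step, so $12LR/\lambda\ge1$ for that stage and for all later ones. Including its halving, a stage therefore has at most $24LR/\lambda$ iterations.

Let $x^N$ be the point after iteration $N$, and let this iteration belong to the stage with parameter $\lambda$. The earlier stages had parameters $2\lambda,4\lambda,\dots$, so

$$N\le\frac{24LR}{\lambda}\left(1+\frac12+\frac14+\cdots\right)=\frac{48LR}{\lambda},
\qquad f(x^N)-f(x^*)\le6\lambda R.$$

Multiplying these two inequalities proves the following result.

**Theorem.** *For every $N\ge1$, method (3) satisfies*

$$f(x^N)-f(x^*)\le\frac{288\,LR^2}{N}.$$

*Consequently, given the initial gradient, its current point is and remains an $\varepsilon$-solution after*

$$\mathrm O\left(n+s\log_2 n\,\frac{LR^2}{\varepsilon}\right)\tag{6}$$

*operations. The method uses neither $R$ nor $\varepsilon$.*

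For (6), take $N=\lfloor288LR^2/\varepsilon\rfloor+1$ and recall that the first iteration costs $\mathrm O(1)$.

## 3. Quadratic and affine-separable problems

It remains to identify $L$, $s$ and $R$ in each problem of [1].

**The whole space.** As in [1, footnote 2], we double the variables. To minimize $f$ over $\mathbb R^n$ from $x^0$, apply the theorem to

$$f(x^0+u-v)\to\min_{(u,v)\in\mathbb R^{2n}_+}.$$

This convex function satisfies (2) with the same $L$ and has sparsity $2s$. The positive and negative parts of $x^*-x^0$ form a minimizer. Thus (6) holds on $\mathbb R^n$ with $R=\|x^*-x^0\|_1$. This is at most the level-set radius, since $x^0$ lies in its own level set.

**Quadratic functions.** Let $f(x)=\frac12\langle Ax,x\rangle-\langle b,x\rangle$ with $A\neq0$ as in the Introduction. Then

$$f(x+te_i)=f(x)-tr_i+\tfrac12A_{ii}t^2,$$

so (2) holds with $L=\max_{i,j}|A_{ij}|$. A step changes $r=b-Ax$ by a multiple of one column of $A$, which gives sparsity $s$. The initial gradient costs $\mathrm O(n)$ when $x^0$ has at most one nonzero component. Therefore (6) proves **both cases of (1)**, for arbitrary $b$.

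In the two extensions below, $A$ is an $m\times n$ matrix with rows $A_k^T$ and columns $A^{\langle i\rangle}$. It has at most $s_m$ nonzero entries per column and at most $s_n$ per row. Put $a=\max_i\|A^{\langle i\rangle}\|_2$.

**Nonnegative least squares.** For $f(x)=\frac12\|Ax-b\|_2^2$, inequality (2) holds with $L=a^2$. A step changes $r$ by a multiple of $A^TA^{\langle i\rangle}$, which is a combination of at most $s_m$ rows. The sparsity is thus $s_ms_n$, and the time is

$$\mathrm O\left(n+s_ns_m\log_2 n\,\frac{a^2\|x^*\|_1^2}{\varepsilon}\right).$$

When $b$ has at most $s_m$ nonzero entries, as in [1], the initial vector $r=A^Tb$ costs $\mathrm O(n+s_ms_n)$. This is absorbed in the bound unless $288LR^2\le\varepsilon$, in which case $x^1=0$ is already an $\varepsilon$-solution.

**Affine-separable functions.** Suppose that

$$f(x)=\sum_{k=1}^m f_k(A_k^Tx)+\sum_{i=1}^n g_i(x_i)$$

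is convex, with $f_k''\le M$ and $g_i''\le Ma^2$ as in [1, footnote 1]. Evaluating a scalar derivative counts as one operation. We have

$$\frac{\partial^2f}{\partial x_i^2}=\sum_k A_{ki}^2f_k''(A_k^Tx)+g_i''(x_i)\le2Ma^2,$$

so (2) holds with $L=2Ma^2$. Store the vector $Ax$. A step changes at most $s_m$ of its entries, and each of these affects at most $s_n$ components of $r$. The term $g_i'$ affects one more. The time is therefore

$$\mathrm O\left(n+s_ns_m\log_2 n\,\frac{Ma^2\|x^*-x^0\|_1^2}{\varepsilon}\right).$$

As in [1], this does not count the computation of $Ax^0$ and $\nabla f(x^0)$, which takes one pass over the data. The same bound holds on $\mathbb R^n_+$ with $x^0=0$. In particular, the bound of [1, §3] extends beyond quadratic functions, a possibility raised at the end of that section.

## 4. The strongly convex case

This section is not needed for (1). Suppose in addition that $f$ is $\mu$-strongly convex in the 2-norm, and let $x$ be the point at which a stage with parameter $\lambda$ opens.

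On the orthant, $r_i\le6\lambda$ for all $i$, and $r_i>0$ whenever $x_i>0$. For a feasible $y$ with $\rho=\|y-x\|_1$, this gives $\langle r,y-x\rangle\le6\lambda\rho$. Since $\|y-x\|_2^2\ge\rho^2/n$, we obtain

$$f(x)-f(y)\le6\lambda\rho-\frac{\mu\rho^2}{2n}\le\frac{18n\lambda^2}{\mu},
\qquad
\Phi_\lambda(x)-\Phi_\lambda(y)\le8\lambda\rho-\frac{\mu\rho^2}{2n}\le\frac{32n\lambda^2}{\mu}.\tag{7}$$

Both estimates also hold on $\mathbb R^n$ with the doubled variables. There the halving conditions give $|r_i|\le6\lambda$ and $u_iv_i=0$, so $\|(u,v)\|_1=\|x-x^0\|_1$. Any pair representing $y$ has norm at least $\|y-x^0\|_1$, so the penalty again falls by at most $2\lambda\rho$.

By (4) and the second estimate in (7), a stage has at most $64nL/\mu$ steps. The first estimate bounds the error at the opening of a stage, and it shrinks by a factor of four at each halving. The first stage has $\lambda\le\|\nabla f(x^0)\|_\infty/6$. Hence an $\varepsilon$-solution is reached within

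$$\mathrm O\left(\frac{nL}{\mu}\log_2\left(2+\frac{n\|\nabla f(x^0)\|_\infty^2}{\mu\varepsilon}\right)\right)$$

iterations, each of cost $\mathrm O(s\log_2 n)$.

For quadratics $L\le\lambda_{\max}(A)$. We thus recover, deterministically, the logarithmic number of rounds of $\mathrm O(n\lambda_{\max}(A)/\mu)$ iterations described in [1, §4]. Deterministic rates of this kind are known for greedy coordinate descent [12]. The log-sum-exp example in [1, §4] does not satisfy our sparsity assumption, and we do not treat it.

## Appendix

If a bound $\bar R\ge R$ is available, method (3) can be stopped after $\lceil288L\bar R^2/\varepsilon\rceil$ iterations. If $f(x^*)$ is known, the error can be tested directly. We show here that some additional information is needed in order to stop.

The restart test of [1, §3] measures the Frank–Wolfe gap on the current simplex, so it certifies accuracy only relative to that simplex. Take $f(x)=\frac12x^2-10x$ on $\mathbb R_+$, with $\varepsilon=1$ and initial radius $1$. From the second iterate on, the Frank–Wolfe method stays at $x=1$ with gap zero. The test accepts this point, although $f(1)-f(10)=40.5$.

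No other test repairs this. Suppose that a deterministic method, reading $\mathrm O(1)$ matrix entries per operation, always halts with an $\varepsilon$-solution in case 2) within time (1). Let $W$ be the adjacency matrix of a connected $d$-regular graph on $n$ vertices, and take

$$A=2dI-W,\qquad b=e_1,\qquad\varepsilon=1.$$

The matrix $A$ is positive definite, and the Neumann series shows that $x^*=A^{-1}e_1\ge0$. Every column of $A$ sums to $d$, so $\|x^*\|_1=1/d$. Since $s=d+1$ and $\max_{i,j}|A_{ij}|=2d$, the bound (1) is $\mathrm O(n)$ uniformly in $d$. The graph has $nd/2$ edges. For large $d$, the method therefore returns a point $\hat x$ without reading either entry of some edge $\{i,j\}$.

Put $A_t=A-t(e_ie_j^T+e_je_i^T)$, and let $f_t$ be the corresponding quadratic. There is a first $\tau>0$ at which $A_t$ becomes singular. For $0\le t<\tau$, the matrix $A_t$ is positive definite, with the same sparsity pattern and the same largest absolute entry as $A$. The method returns $\hat x$ on all these instances.

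The nonnegative irreducible matrix $2dI-A_\tau$ has largest eigenvalue $2d$. By the Perron–Frobenius theorem, this eigenvalue has an eigenvector $w$ with all entries positive. Hence $A_\tau w=0$, and $f_\tau(cw)=-cw_1\to-\infty$ as $c\to\infty$. Choose $c>0$ with $f_\tau(cw)<f_\tau(\hat x)-2$. By continuity, $f_t(cw)<f_t(\hat x)-1$ for $t$ slightly below $\tau$. Thus $\hat x$ is not an $\varepsilon$-solution of that instance, a contradiction.

## References

1. *Anikin A.S., Gasnikov A.V., Gornov A.Yu.* On non-accelerated efficient methods for sparse quadratic optimization problems (in Russian). 2016. arXiv:1602.01124.
2. *Allen-Zhu Z., Orecchia L.* Linear coupling: An ultimate unification of gradient and mirror descent. 2014. arXiv:1407.1537.
3. *Jaggi M.* Revisiting Frank–Wolfe: Projection-free sparse convex optimization // Proc. 30th ICML. 2013. P. 427–435.
4. *Gao Z., Petrova G.* Rescaled pure greedy algorithm for convex optimization. 2015. arXiv:1505.03606.
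5. *Zverovich A., Hutchings M., Gauthier B.* Rescaling and unconstrained minimisation of convex quadratic maps. 2025. arXiv:2504.17596.
6. *Rusu C.* Scaled coordinate descent for convex quadratic programs. 2026. arXiv:2611.34123.
7. *Zhao P., Yu B.* Stagewise Lasso // J. Mach. Learn. Res. 2007. V. 8. P. 2701–2726.
8. *Konnov I.V.* The method of pairwise variations with tolerances for linearly constrained optimization problems. 2017. arXiv:1701.02874.
9. *Garber D., Meshi O.* Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes // Advances in Neural Information Processing Systems. 2016. V. 29.
10. *Garber D.* Revisiting decomposition-invariant conditional gradient methods for polytopes. 2026. arXiv:2608.01243.
11. *Nesterov Yu.* Subgradient methods for huge-scale optimization problems // CORE Discussion Paper 2012/2.
12. *Nutini J., Schmidt M., Laradji I.H., Friedlander M., Koepke H.* Coordinate descent converges faster with the Gauss-Southwell rule than random selection. 2015. arXiv:1506.00552.
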